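\documentclass[journal,12pt,onecolumn,draftclsnofoot,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Pr}}

\begin{document}

\title{Lower bounds on the failure rate of LDPC and MDPC codes under one bit-flipping iteration and limits on key size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cryptosystems based on low-density parity-check (LDPC) and moderate-density parity-check (MDPC) codes need guaranteed decoding failure rates. Santini, Battaglioni, Baldi and Chiaraluce gave such a guarantee for one iteration of parallel bit flipping, at the price of large keys. We determine how much a better bound or a better parity-check matrix can gain. We consider $t$ random errors and $r\times n$ matrices with $r\le n$ and row weights between $2$ and $n/2$, in the regime $\ln n\ll t\ll n$ and $r\ll t^2$. For every such matrix with constant row weight, and all thresholds fixed in advance, one iteration fails with probability at least $n^{-O(1)}2^{-(1+\varepsilon)(\ln 2/8)r/t}$, for any fixed $\varepsilon>0$. No assumption is made on cycles or on the independence of parity checks. Codes without $4$-cycles attain this exponent. For unequal row weights the bound holds with at most twice the exponent. Hence, when $\ln n\ll\lambda\ll t\ll n$, the least number of rows with which a matrix of constant row weight reaches failure rate $2^{-\lambda}$ is $(8/\ln 2+o(1))t\lambda\approx11.54\,t\lambda$. We also prove that the least number for which the bound of Santini et al.\ certifies this rate is $(17.12\ldots+o(1))t\lambda$. In this regime their certified sizes can thus be reduced by a factor $1.48\ldots$, and no further with regular codes and the same decoder. For $t=\Theta(\lambda)$ we show that $\Omega(\lambda^2)$ rows are needed.
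\end{abstract}

\begin{IEEEkeywords}
Bit flipping decoder, code-based cryptography, decoding failure rate, error exponent, LDPC codes, MDPC codes.
\end{IEEEkeywords}

\section{Introduction}

The bit flipping (BF) decoder \cite{Gallager} of a low-density parity-check (LDPC) or moderate-density parity-check (MDPC) code is normally operated at error weights for which it sometimes fails. In code-based cryptography \cite{Misoczki} these failures reveal information on the secret key \cite{Guo}. Their probability must be kept below a value $2^{-\lambda}$ that is far out of the reach of simulation, so it has to be bounded analytically.

Tillich \cite{Tillich} related the number of errors that one iteration always corrects to the intersections between columns of the parity-check matrix. Matrices designed for this criterion are given in \cite{Bariffi,Haymaker}. Santini, Battaglioni, Baldi and Chiaraluce \cite{Santini} went beyond this radius. They bounded the failure probability of one parallel iteration, for any given matrix, by counting solutions of subset sum problems. For $t=84$ errors and $\lambda=80$ they obtained quasi-cyclic (QC) keys with circulant size at least $130\,043$, against the size $4\,801$ proposed without such a guarantee in \cite{Misoczki}. Later works treat other variants of the decoder through statistical models \cite{SantiniInPlace,BFMax,Arpin}.

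The large sizes in \cite{Santini} may be due to the bound, to the choice of the matrix, or to the decoder. To separate these causes one needs a \emph{lower} bound on the failure probability that holds for all matrices. When the checks on a bit share no other position, they give independent votes on the binary symmetric channel (BSC), and the exponent of a majority vote is known \cite{Gallager,Massey,Ly}. For MDPC codes the same expression is obtained by assuming independence \cite[Lemma 3]{Tillich}. In the presence of $4$-cycles, however, the votes are dependent. They may even obey linear relations that forbid most patterns of wrong votes, so a well-chosen dependence could conceivably help. The lower bounds in \cite{Baldi} rely on special low-weight vectors of QC codes and do not settle this question.

In this paper we show that, for constant row weight, no pattern of $4$-cycles improves the best exponent. We consider $r\times n$ matrices with $r\le n$ and row weights in $[2,n/2]$, and we assume $\ln n\ll t\ll n$ and $r\ll t^2$. We prove that, for any thresholds and any fixed $\varepsilon>0$, one iteration fails with probability
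\[
P_f\ \ge\ n^{-O(1)}\exp\Big(-(1+\varepsilon)\,\Lambda\,\frac{(\ln 2)^2}{8}\,\frac rt\Big),
\]
where $\Lambda=1$ for constant row weight and $\Lambda\le2$ in general (Theorem \ref{the:main}). The case $\Lambda=1$ includes both code families studied in \cite{Santini}, and there the constant is optimal. We also find the best exponent that the bound of \cite{Santini} can certify (Theorem \ref{the:U}). It is smaller by a factor $1.48\ldots$. We are not aware of an earlier lower bound of order $\exp(-O(r/t))$ that is valid for arbitrary matrices.

A condition of the type $r\le\eta t^2$ cannot be avoided, since $P_f=0$ is possible with $r=O(t^2)$. Our sharp constants therefore concern $\lambda\ll t$. For $t=\Theta(\lambda)$, which is the usual choice in cryptography, we obtain only the order $r=\Omega(\lambda^2)$. All results are asymptotic, and they concern one iteration with thresholds that do not depend on the syndrome.

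The outline of the proof is borrowed from converses in group testing \cite{Aldridge,Coja}, where a correlation inequality is applied to the tests on one item and the result is averaged over the items. Parities are not monotone, so that inequality does not apply here, and our main task is to replace it. For positions lying in at most two checks we prove a product inequality for exponential moments. We turn it into a probability bound with the Lee--Yang theorem \cite{LeeYang}, whose use for counting subgraphs by their degrees is well known \cite{Wagner}. The other positions are then switched on continuously, while we follow a truncated moment of the kind used in \cite{Pinelis}. This step loses a factor two, which is recovered because each such position acts on at least three checks.

Section \ref{sec:not} fixes the notation. Section \ref{sec:votes} treats a majority vote of overlapping checks under independent errors. Section \ref{sec:fixed} derives the bounds for a fixed number of errors and shows that they are attained. Section \ref{sec:crypto} gives the consequences for key sizes, and Section \ref{sec:conc} concludes. Three technical proofs are placed in the appendices.

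\section{Notation and definitions}\label{sec:not}

We write $y_+=\max\{y,0\}$, and we set
\[
c=\frac{(\ln2)^2}{8}=0.06005\ldots
\]
The constants in $O(\delta)$ are absolute. We use Harris' inequality \cite{Harris}: for independent binary variables, the probability of an intersection of increasing events is at least the product of their probabilities.

\subsection{Check systems}

\begin{defn}
Let $n\ge2$. A \emph{check system} consists of $m\le n$ positions and $v\le n$ nonempty sets of positions $A_l$, called checks, which need not be distinct. For $\be\in\mathbb F_2^m$ and a set $I$ of checks, let
\[
\chi_l=(-1)^{\sum_{j\in A_l}e_j},\qquad V_I=\sum_{l\in I}\chi_l .
\]
Check $l$ is \emph{even} if $\chi_l=1$ and \emph{odd} otherwise. We write $V$ when $I$ contains all the checks, and $I_j=\{l\in I: j\in A_l\}$.
\end{defn}

Thus $V_I\le0$ means that at least half of the checks in $I$ are odd. We write $\PP_\tau$ when $\be$ is uniform among the vectors of weight $\tau$.

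\begin{defn}
For a vector of \emph{intensities} $\bnu\in[0,\infty)^m$, we write $\PP_{\bnu}$ and $\E_{\bnu}$ when the $e_j$ are independent and $\PP\{e_j=1\}=(1-\ee^{-2\nu_j})/2$. The \emph{load} of check $l$ is $x_l=x_l(\bnu)=\sum_{j\in A_l}\nu_j$.
\end{defn}

A BSC with crossover probability $\rho<1/2$ has all intensities equal to $-\frac12\ln(1-2\rho)\ge\rho$.

\subsection{Bit flipping decoding}

Let $\bH\in\mathbb F_2^{r\times n}$, $r\le n$, have column weights $v_i$ and row weights $w_l\ge2$. Let $\bar w$ and $w_{\min}$ be the average and the minimum row weight, and put
\[
\Lambda=\min\{2,\ \bar w/w_{\min}\}.
\]
A \emph{double-circulant} matrix is formed by two $p\times p$ circulant blocks of weight $v$. It has $r=p$, $n=2p$ and $\Lambda=1$.

The decoder is that of \cite[Algorithm 1]{Santini}. It has an integer threshold $b_i$ for each bit, and it declares bit $i$ erroneous when at least $b_i$ of the parity checks on that bit are unsatisfied. We denote by $P_f$ the probability that some decision is wrong, when the error vector is uniform among those of weight $t\le n/2$.

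The \emph{check system of bit $i$} has the other $m=n-1$ bits as positions. Its $v_i$ checks are the supports of the rows containing $i$, with $i$ removed. Let $N_i$ be the number of its odd checks, and let $T_i=\sum_l\sum_{j\in A_l}e_j\ge N_i$, where the sum is over the integers. The number of unsatisfied parity checks on bit $i$ is $N_i$ if $e_i=0$ and $v_i-N_i$ if $e_i=1$. So the decision on bit $i$ is wrong with probability
\begin{equation}\label{eq:bit}
\frac tn\PP_{t-1}\{N_i>v_i-b_i\}+\frac{n-t}{n}\PP_t\{N_i\ge b_i\}.
\end{equation}
In this notation, the bound of \cite[Theorem 5]{Santini} is $P_f\le U$, where
\begin{equation}\label{eq:U}
U=\min\Big\{1,\ \sum_i\Big(\frac tn\PP_{t-1}\{T_i>v_i-b_i\}+\frac{n-t}{n}\PP_t\{T_i\ge b_i\}\Big)\Big\}.
\end{equation}

\begin{Lem}\label{lem:red}
For all thresholds and every bit $i$, we have, in the check system of bit $i$,
\[
P_f\ge\frac tn\min_{\tau\in\{t-1,t\}}\PP_\tau\{V\le0\},\qquad U\ge\frac tn\PP_{t-1}\{T_i\ge v_i/2\}.
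\]
\end{Lem}
\begin{IEEEproof}
If $b_i\le\lceil v_i/2\rceil$, every integer $N\ge v_i/2$ satisfies $N\ge b_i$. Otherwise every such integer satisfies $N>v_i-b_i$. We apply this to \eqref{eq:bit} and \eqref{eq:U}, and note that $\PP_\tau\{T_i\ge v_i/2\}$ is nondecreasing in $\tau$.
\end{IEEEproof}

\section{Majority votes of overlapping checks}\label{sec:votes}

In this section the errors are independent. For one check of load $x$, the minimum of $\E\,\ee^{-\theta\chi}$ over $\theta$ is $\sqrt{1-\ee^{-4x}}$. We look for a lower bound on $\PP_{\bnu}\{V_I\le0\}$ that resembles the product of these factors.

\subsection{Positions shared by at most two checks}

\begin{Lem}\label{lem:mgf}
If $|I_j|\le2$ for every position $j$, then for all real numbers $\theta_l$,
\[
\E_{\bnu}\exp\Big(-\sum_{l\in I}\theta_l\chi_l\Big)\ge\prod_{l\in I}\sqrt{1-\ee^{-4x_l}}.
\]
\end{Lem}
\begin{IEEEproof}
Let $M_I$ be the infimum of the left side over the $\theta_l$. Select each position $j$ independently with probability $1-\ee^{-4\nu_j}$, and let $Q_I$ be the probability that every check in $I$ contains a selected position. Harris' inequality gives $Q_I\ge\prod_{l\in I}(1-\ee^{-4x_l})$. We prove $M_I^2\ge Q_I$ by induction on the number of positions, allowing empty checks. With no positions, $M_\varnothing=Q_\varnothing=1$, and $Q_I=0$ for $I\ne\varnothing$.

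Take a position $j$, and let primes refer to the system with $j$ deleted. We may assume $I_j\ne\varnothing$. Put $\beta=\ee^{-2\nu_j}$, fix the $\theta_l$, and for $\bu\in\{\pm1\}^{I_j}$ define
\[
\mu_{\bu}=\E\Big[\exp\Big(-\sum_{l\in I\setminus I_j}\theta_l\chi_l\Big)\mathbf 1\{\chi'_l=u_l\ \forall l\in I_j\}\Big],\qquad
\tilde\mu_{\bu}=\tfrac{1+\beta}2\mu_{\bu}+\tfrac{1-\beta}2\mu_{-\bu}.
\]
We have $4\tilde\mu_{\bu}\tilde\mu_{-\bu}=(1-\beta^2)(\mu_{\bu}+\mu_{-\bu})^2+4\beta^2\mu_{\bu}\mu_{-\bu}$. Let $\sum^*$ run over one representative of each pair $\{\bu,-\bu\}$, and let $\theta\cdot\bu=\sum_{l\in I_j}\theta_lu_l$. By the inequality of arithmetic and geometric means and the triangle inequality in $\mathbb R^2$, the expectation in the statement equals
\[
\sum_{\bu}\tilde\mu_{\bu}\ee^{-\theta\cdot\bu}\ \ge\ {\sum}^*2\sqrt{\tilde\mu_{\bu}\tilde\mu_{-\bu}}\ \ge\ \Big[(1-\beta^2)\Big(\sum_{\bu}\mu_{\bu}\Big)^2+\beta^2\Big({\sum}^*2\sqrt{\mu_{\bu}\mu_{-\bu}}\Big)^2\Big]^{1/2}.
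\]
Here $\sum_{\bu}\mu_{\bu}\ge M'_{I\setminus I_j}$. Since $|I_j|\le2$, the representatives are $(1)$, or $(1,1)$ and $(1,-1)$. They are linearly independent, so each pair can be optimized separately:
\[
{\sum}^*2\sqrt{\mu_{\bu}\mu_{-\bu}}=\inf_{\vartheta\in\mathbb R^{I_j}}\sum_{\bu}\mu_{\bu}\ee^{-\vartheta\cdot\bu}\ge M'_I .
\]
By induction, $M_I^2\ge(1-\beta^2)Q'_{I\setminus I_j}+\beta^2Q'_I=Q_I$.
\end{IEEEproof}

A lower bound on exponential moments does not by itself bound a probability from below. We therefore use the Lee--Yang circle theorem \cite{LeeYang}: if $W$ is a finite set and $\beta_{ll'}=\beta_{l'l}\in[0,1]$, then all zeros of
\begin{equation}\label{eq:LY}
\sum_{J\subseteq W}\zeta^{|J|}\prod_{l\in J,\ l'\in W\setminus J}\beta_{ll'}
\end{equation}
satisfy $|\zeta|=1$.

\begin{Lem}\label{lem:graph}
If $|I_j|\le2$ for every position $j$ with $\nu_j>0$, then
\[
\PP_{\bnu}\{V_I\le0\}\ge(2n)^{-13}\Big(\min_{J\subseteq I,\,|J|\le6}\ \prod_{l\in J}\tanh x_l\Big)\prod_{l\in I}\sqrt{1-\ee^{-4x_l}}.
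\]
\end{Lem}
\begin{IEEEproof}
We may assume that $I\ne\varnothing$ and that all loads are positive, and we delete the positions of intensity zero. Let $Q\in(0,1)$ be the last product in the statement.

Consider the multigraph on $W=I\cup\{*\}$ in which a position lying in two checks joins them, and a position lying in one check joins it to $*$. Let $2Y$ be the number of vertices that meet an odd number of erroneous edges, and put $\chi_*=\prod_{l\in I}\chi_l$. The number of odd checks in $I$ is $2Y$ or $2Y-1$, so
\begin{equation}\label{eq:VY}
|I|-4Y\le V_I\le|I|-4Y+2 .
\end{equation}
Expanding the product shows that
\[
\E\prod_{l\in W}(1+\zeta\chi_l)=(1+\zeta)^{|W|}\,\E\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2Y}
\]
has the form \eqref{eq:LY}, where $\beta_{ll'}$ is the product of $\ee^{-2\nu_j}$ over the edges joining $l$ and $l'$. Hence all zeros of $\E z^{2Y}$ are purely imaginary, and $\E z^Y$ has only real negative zeros. By Newton's inequalities, $\pi_h=\PP\{Y=h\}$ is log-concave. Its support is an interval that starts at $0$ and has at most $n+1$ elements.

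Let $k=\lfloor|I|/4\rfloor$. Lemma \ref{lem:mgf} and \eqref{eq:VY} give $\E\,\ee^{\theta(Y-k)}\ge Q$ for all $\theta\ge0$. Letting $\theta\to\infty$ shows that $\pi_k>0$. If $k=0$ or $\pi_{k-1}\le\pi_k$, then $Y$ has a mode that is at least $k$, and $\PP\{Y\ge k\}\ge1/(n+1)$. Otherwise we take $\ee^\theta=\pi_{k-1}/\pi_k$. The log-concave sequence $\pi_h\ee^{\theta(h-k)}$ is then largest at $h=k$, so $Q\le(n+1)\pi_k$. In both cases \eqref{eq:VY} gives
\begin{equation}\label{eq:five}
\PP\{V_I\le5\}\ge\PP\{Y\ge k\}\ge Q/(n+1).
\end{equation}

It remains to pass from $5$ to $0$. In each check $l$, mark a position of largest intensity. Flipping that position multiplies the probability of a vector by at least $\tanh(x_l/n)\ge(\tanh x_l)/n$. Suppose that $V_I(\be)>0$. If the mark of some even check lies in no odd check, flipping it lowers $V_I$ by at least $2$. Otherwise, since the even checks outnumber the odd ones, two even checks have their marks in the same odd check. These marks are distinct, and flipping both lowers $V_I$ by $4$. So every vector with $V_I\le5$ can be mapped to one with $V_I\le0$ by changing at most six marked positions. Each image has at most $(n+1)^6$ preimages, and the claim follows from \eqref{eq:five}.
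\end{IEEEproof}

\subsection{Cost functions}

The exponent $C(x)=-\frac12\ln(1-\ee^{-4x})$ of an isolated check solves $-C'=2(\ee^{2C}-1)$. For general systems we use functions that decrease more slowly.

Let $g(z)=z-1$ for $1<z<\sqrt2$, and $g(z)=2(z-1)$ for $z\ge2$. On $[\sqrt2,2]$, let $g$ be the piecewise affine interpolation of
\[
g(2^{1/2})=\tfrac12,\qquad g(2^{3/4})=\tfrac54,\qquad g(2)=2 .
\]
For $C>0$ put $\varphi_0(C)=\ee^{2C}-1$ and $\varphi_1(C)=g(\ee^{2C})$, and let $C^*=\frac14\ln2$. Then $\varphi_0\le\varphi_1\le2\varphi_0$, and $\varphi_1=\varphi_0$ on $(0,C^*)$.

\begin{defn}
For $a\in\{0,1\}$, a finite tuple of positive numbers $(C_l)$ is \emph{$a$-admissible} if $\sum_l\varphi_a(C_l)\le\exp(2\sum_lC_l)-1$.
\end{defn}

Since $\varphi_0$ is superadditive, every tuple is $0$-admissible, and every tuple with all entries below $C^*$ is $1$-admissible. The next lemma is proved in Appendix A.

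\begin{Lem}\label{lem:profile}
Every tuple with at least three entries, all of them at least $C^*$, is $1$-admissible. Moreover, for $a\in\{0,1\}$ and all $C>0$,
\begin{equation}\label{eq:area}
C\int_C^\infty\frac{du}{\varphi_a(u)}\le(2-a)c .
\end{equation}
\end{Lem}

We now fix $\delta\in(0,1/10]$ and choose $L\ge2$ with $2L\ee^{-L/2}\le\delta c$. Let $\hat\varphi_a(C)=\varphi_a(C)/(1+\delta)$ for $C\le L$, and $\hat\varphi_a(C)=\ee^{C/2}$ for $C>L$. The \emph{cost function} $K_a$ is the decreasing bijection of $(0,\infty)$ defined by
\[
\int_{K_a(x)}^\infty\frac{du}{\hat\varphi_a(u)}=x ,
\]
and we put $K_a(0)=\infty$. It satisfies $K_a'=-\hat\varphi_a(K_a)$ except at finitely many points. Let $x_\circ=2\ee^{-L/2}<0.01$. Then
\begin{align}
\ee^{-K_a(x)}&=x^2/4&&\text{for }x\le x_\circ,\label{eq:K1}\\
xK_a(x)&\le(1+2\delta)(2-a)c&&\text{for }x>0,\label{eq:K2}\\
\ee^{-K_1(x)}&\le\sqrt{1-\ee^{-4x}}\ \min\{1,\ (2/x_\circ)\tanh x\}&&\text{for }x\ge0.\label{eq:K3}
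\end{align}
Indeed, \eqref{eq:K1} follows by integration. For \eqref{eq:K2}, the part of the integral above $L$ contributes at most $2L\ee^{-L/2}$ to $xK_a(x)$, and the rest is bounded through \eqref{eq:area}. Finally, $\hat\varphi_1\le2\varphi_0$ gives $\ee^{-K_1(x)}\le\sqrt{1-\ee^{-4x}}$. This proves \eqref{eq:K3} for $x\ge x_\circ$, and for $x<x_\circ$ it follows from \eqref{eq:K1}.

\begin{Lem}\label{lem:q}
There is $q=q(\delta)\ge1$ such that every $a$-admissible tuple with sum $C$ satisfies
\[
\sum_l\hat\varphi_a(C_l)\le\omega(C)-1,\qquad\text{where }\omega(C)=(2\ee^{C/q}-1)^q .
\]
\end{Lem}
\begin{IEEEproof}
For some $M=M(\delta)>1$ and all $u>0$, we have $\hat\varphi_a(u)\le M(\ee^{u/2}-1)$ and $\hat\varphi_a(u)\le\varphi_a(u)/(1+\delta)$. If $C\ge2\ln M$, the first inequality and superadditivity bound the sum by $M(\ee^{C/2}-1)\le\ee^C-1\le\omega(C)-1$.

If $C<2\ln M$, the second inequality bounds the sum by $(\ee^{2C}-1)/(1+\delta)$. Taylor's formula gives $\ln(2\ee^s-1)\ge2s-s^2$ for $s\ge0$. Therefore
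\[
\omega(C)-1\ge\ee^{2C}(1-C^2/q)-1\ge\big(1-M^4(\ln M)/q\big)(\ee^{2C}-1),
\]
which suffices for large $q$.
\end{IEEEproof}

\subsection{Arbitrary overlaps}

With $q$ as in Lemma \ref{lem:q}, define $Z_I(\bnu)=\E_{\bnu}(1-V_I)_+^q$. Since $V_I$ is an integer and $V_I\ge-n$,
\begin{equation}\label{eq:Z}
\PP_{\bnu}\{V_I\le0\}\le Z_I(\bnu)\le(n+1)^q\,\PP_{\bnu}\{V_I\le0\}.
\end{equation}
The following lemma propagates a lower bound on $Z_I$ while the intensities grow.

\begin{Lem}\label{lem:comp}
Let $\bnu(s)=\bnu^0+s\bnu^1$ for $s\in[0,1]$, where $\bnu^0,\bnu^1\ge0$. For $l\in I$, let $y_l(s)\ge0$ be continuous, piecewise affine and positive for $s>0$, with $0\le y_l'\le x_l(\bnu^1)$. Fix $a\in\{0,1\}$ and $\gamma>0$, and put
\[
C_l(s)=K_a(y_l(s)),\qquad G_J(s)=\gamma\exp\Big(-\sum_{l\in J}C_l(s)\Big).
\]
Suppose that:
\begin{enumerate}
\item $Z_I(\bnu^0)\ge G_I(0)$;
\item $Z_J(\bnu(s))\ge G_J(s)$ for all $J\subsetneq I$ and all $s$;
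\item the tuple $(C_l(s))_{l\in I_j}$ is $a$-admissible whenever $s>0$ and $\nu^1_j>0$.
\end{enumerate}
Then $Z_I(\bnu(s))\ge G_I(s)$ for all $s\in[0,1]$.
\end{Lem}
\begin{IEEEproof}
Let $V_I^{(j)}$ be the value of $V_I$ after $e_j$ is flipped, and let $Z_I^{(j)}=\E_{\bnu}(1-V_I^{(j)})_+^q$. Differentiating the law of $e_j$ gives $\partial Z_I/\partial\nu_j=Z_I^{(j)}-Z_I$. Since $V_I+V_I^{(j)}=2V_{I\setminus I_j}$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\big(Z_I^{(j)}\big)^{1/q}\ge2Z_{I\setminus I_j}^{1/q}-Z_I^{1/q}.
\end{equation}
Consider $s>0$ with $Z_I(\bnu(s))\le G_I(s)$. If $I_j\ne\varnothing$, then \eqref{eq:mink} and hypothesis 2 give
\[
Z_I^{(j)}-Z_I\ge\Big[\omega\Big(\sum_{l\in I_j}C_l\Big)-1\Big]G_I .
\]
If $I_j=\varnothing$, both sides are zero. By hypothesis 3 and Lemma \ref{lem:q},
\[
\frac{d}{ds}Z_I(\bnu(s))\ge G_I\sum_j\nu_j^1\sum_{l\in I_j}\hat\varphi_a(C_l)=G_I\sum_{l\in I}x_l(\bnu^1)\hat\varphi_a(C_l)\ge G_I'(s),
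\]
except at the finitely many points where some $C_l$ is not differentiable. So the continuous function $G_I-Z_I$ is nonincreasing on every interval on which it is positive. By hypothesis 1, it is never positive.
\end{IEEEproof}

We can now prove the result that replaces the independence assumption.

\begin{theorem}\label{the:vote}
There is $d_1=d_1(\delta)\ge2$ such that, for every check system, every $\bnu$ and every set $I$ of checks,
\begin{equation}\label{eq:v0}
\PP_{\bnu}\{V_I\le0\}\ge n^{-d_1}\exp\Big(-\sum_{l\in I}K_0(x_l)\Big).
\end{equation}
If all checks in $I$ have load at least $x>0$, then also
\begin{equation}\label{eq:v1}
\PP_{\bnu}\{V_I\le0\}\ge n^{-d_1}\exp\big(-|I|\,K_1(x)\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:Z} it suffices to bound $Z_I$. Note that $Z_\varnothing=1$, and that the bounds in Steps 1 and 2 are trivial if some load is zero.

\emph{Step 1.} We show that $Z_I(\bnu)\ge\exp(-\sum_{l\in I}K_0(x_l))$ for all $\bnu$, by induction on $|I|$. We apply Lemma \ref{lem:comp} with $a=0$, $\gamma=1$, $\bnu^0=0$, $\bnu^1=\bnu$ and $y_l(s)=sx_l(\bnu)$. Here $G_I(0)=0$, hypothesis 2 is the induction hypothesis, and all tuples are $0$-admissible. This proves \eqref{eq:v0}.

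\emph{Step 2.} Define $x^*$ by $K_1(x^*)=C^*$, and let $\gamma=(2n)^{-13}(x_\circ/2)^6$. We show by induction on $|I|$ that, for all $\bnu$,
\begin{equation}\label{eq:step2}
Z_I(\bnu)\ge\gamma\exp\Big(-\sum_{l\in I}K_1(\min\{x_l,x^*\})\Big).
\end{equation}
Let $\bnu^0$ agree with $\bnu$ on the positions with $|I_j|\le2$ and vanish elsewhere. We apply Lemma \ref{lem:comp} with $a=1$, $\bnu^1=\bnu-\bnu^0$ and $y_l(s)=\min\{x_l(\bnu(s)),x^*\}$. Hypothesis 1 follows from Lemma \ref{lem:graph}, \eqref{eq:K3} and \eqref{eq:Z}. Hypothesis 2 is the induction hypothesis for the vector $\bnu(s)$. If $\nu^1_j>0$, then $|I_j|\ge3$, and all the $C_l(s)$ are at least $C^*$. So hypothesis 3 follows from Lemma \ref{lem:profile}. This proves \eqref{eq:step2}, and hence \eqref{eq:v1} for $x\le x^*$.

\emph{Step 3.} Let $x>x^*$. We keep $a=1$ and the same $\gamma$, and we take $\bnu^0=(x^*/x)\bnu$, $\bnu^1=\bnu-\bnu^0$ and $y_l(s)=x^*+s(x-x^*)$. Then $x_l(\bnu^0)\ge x^*$ and $x_l(\bnu^1)\ge x-x^*$. We apply Lemma \ref{lem:comp} to the subsets of $I$ in order of increasing size, so that hypothesis 2 is available each time. Hypothesis 1 is \eqref{eq:step2}, and hypothesis 3 holds because $C_l(s)<C^*$ for $s>0$. At $s=1$ we obtain $Z_I(\bnu)\ge\gamma\ee^{-|I|K_1(x)}$.
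\end{IEEEproof}

\section{Failure probability for a fixed number of errors}\label{sec:fixed}

\subsection{A lower bound for all matrices}

The event $V\le0$ is rare and not monotone, so passing from the BSC to a fixed error weight needs an argument. The following lemma is proved in Appendix B.

\begin{Lem}\label{lem:transfer}
For $\delta\in(0,1/10]$ there is $\eta_1>0$ with the following property. Consider at most $m+1$ checks on $m$ positions, with $1\le|A_l|\le m/2$, and an integer $\tau$ with $1/\eta_1\le\tau\le\eta_1m$. Put
\[
k=\lceil\delta\tau\rceil,\qquad\rho=\frac{\tau-k}{m-2k},\qquad B=\sum_l\frac{m}{\tau|A_l|}.
\]
Let $D\ge1$ satisfy $B+D\le\eta_1\tau$. Suppose that $\PP\{V_I\le0\}\ge\ee^{-D}$ for every $I$ on the BSC with crossover probability $\rho$. Then
\[
\PP_\tau\{V\le0\}\ge\frac{\exp(-(1+\delta)D-2\delta B)}{16(m+2)^2}.
\]
\end{Lem}

\begin{theorem}\label{the:main}
For every $\varepsilon>0$ there are $\eta>0$ and $d$ such that the following holds. Let $\bH\in\mathbb F_2^{r\times n}$ and $t$ satisfy
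\begin{equation}\label{eq:regime}
r\le n,\qquad 2\le w_l\le\frac n2\ \ \forall l,\qquad\max\Big\{\frac tn,\ \frac{\ln n}{t},\ \frac r{t^2}\Big\}\le\eta .
\end{equation}
Then, for all thresholds $b_i$,
\[
P_f\ge n^{-d}\exp\Big(-(1+\varepsilon)\,\Lambda c\,\frac rt\Big).
\]
In particular, if all rows have the same weight, then $P_f\ge n^{-d}\,2^{-(1+\varepsilon)(\ln2/8)r/t}$.
\end{theorem}
\begin{IEEEproof}
We take $\delta$ small in terms of $\varepsilon$, and then $\eta$ small in terms of $\delta$. For $w\ge2$ let $y(w)=(1-3\delta)t(w-1)/n$. We claim that
\begin{equation}\label{eq:row}
wK_a(y(w))=\frac w{w-1}\cdot\frac{n}{(1-3\delta)t}\cdot y(w)K_a(y(w))\le(1+O(\delta))(2-a)c\,\frac nt .
\end{equation}
For $w>1/\delta$ this follows from \eqref{eq:K2}. For $w\le1/\delta$ we have $y(w)\le\eta/\delta$, so \eqref{eq:K1} gives $y(w)K_a(y(w))\le c/2$ for small $\eta$, while $w/(w-1)\le2$.

Give row $l$ the cost $\kappa_l=K_0(y(w_l))$ if $\Lambda=2$, and $\kappa_l=K_1(y(w_{\min}))$ if $\Lambda<2$. For each bit $i$, let $D_i$ and $B_i$ be the sums of $\kappa_l$ and of $2n/(t(w_l-1))$, respectively, over the rows containing $i$. Row $l$ contains $w_l$ bits, so \eqref{eq:row} gives
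\[
\frac1n\sum_iD_i=\frac1n\sum_lw_l\kappa_l\le(1+O(\delta))\Lambda c\,\frac rt,\qquad\frac1n\sum_iB_i\le\frac{4r}t .
\]
We fix a bit $i$ with
\begin{equation}\label{eq:choice}
D_i+2\delta B_i\le(1+O(\delta))\Lambda c\,r/t,
\end{equation}
and apply Lemma \ref{lem:transfer} to its check system, with $m=n-1$ and $\tau\in\{t-1,t\}$.

We have $\rho\ge(1-3\delta)t/n$, so on the BSC the check coming from row $l$ has load at least $y(w_l)$. By Theorem \ref{the:vote} we can take $D=D_i+d_1\ln n$. Moreover $B\le B_i$, so \eqref{eq:choice} shows that $B+D$ is at most $r/t+\ln n\le2\eta t$ times a constant depending on $\delta$. The hypotheses of Lemma \ref{lem:transfer} therefore hold for small $\eta$. Its conclusion, together with \eqref{eq:choice} and Lemma \ref{lem:red}, proves the theorem.
\end{IEEEproof}

\subsection{The limit of the subset sum bound}

The bound \eqref{eq:U} counts all the errors in a check, although they cancel in pairs. To measure the resulting loss, let $\phi(u)=u\ln u-u+1$ and
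\[
c_U=\max_{0<x\le1/2}x^2\phi\Big(\frac1{2x}\Big)=0.04047\ldots
\]
The maximum is attained at $x_U=0.10159\ldots$, the root of $\ln(2x)=4x-2$ in $(0,1/2)$. The next theorem is proved in Appendix C.

\begin{theorem}\label{the:U}
For every $\varepsilon>0$ there are $\eta>0$ and $d$ such that, under \eqref{eq:regime} and for all thresholds,
\[
U\ge n^{-d}\exp\Big(-(1+\varepsilon)\,c_U\,\frac rt\Big).
\]
\end{theorem}

\subsection{Double-circulant codes without $4$-cycles}

Both constants are attained. This follows from the classical calculation for disjoint checks \cite{Gallager,Massey,Ly}, which we include for completeness.

\begin{Prop}\label{prop:ach}
Let $p/t\to\infty$ and $p/t^2\to0$. There are double-circulant matrices without $4$-cycles for which majority thresholds give
\[
P_f\le n(n+1)\exp\big(-(c-o(1))p/t\big).
\]
There are also such matrices for which $U\le n(n+1)\exp(-(c_U-o(1))p/t)$.
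\end{Prop}
\begin{IEEEproof}
Fix $x\in(0,1/2)$, and let $v\sim xp/t$ be odd, so that $v=o(\sqrt p)$. The interval $[0,p/2)$ contains a set of $\Omega(\sqrt p)$ integers whose nonzero differences are all distinct \cite{ErdosTuran}, and these differences remain distinct modulo $p$. We use two disjoint $v$-subsets of this set as the supports of the two circulant blocks. Then no two columns share two rows. So the check system of each bit consists of $v$ disjoint sets of size $2v-1$.

Let $b_i=(v+1)/2$. The BSC with $\rho=t/n$ produces exactly $t$ errors with probability at least $1/(n+1)$. Hence $P_f$ and $U$ are at most $n(n+1)$ times the BSC probabilities of $N_i\ge v/2$ and of $T_i\ge v/2$, respectively. Both variables are binomial, and $\rho(2v-1)\to x$. The Chernoff bound gives
\[
\PP\{N_i\ge v/2\}\le\big(1-\ee^{-4x}+o(1)\big)^{v/2},\qquad\PP\{T_i\ge v/2\}\le\ee^{-v(x\phi(1/(2x))-o(1))}.
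\]
We take $x=(\ln2)/4$ in the first bound and $x=x_U$ in the second.
\end{IEEEproof}

The same construction with $v=2t+1$ needs only $p=O(t^2)$, and it gives $P_f=0$ by \cite[Proposition 1]{Tillich}. So the condition on $r/t^2$ in \eqref{eq:regime} cannot be dropped.

\section{Application to cryptography}\label{sec:crypto}

\subsection{Smallest matrices with a given failure rate}

With double-circulant matrices the public key has $r=p$ bits \cite{Misoczki}. A lower bound on $r$ therefore limits every method of key selection, including the rejection sampling of \cite{Santini}.

\begin{Cor}\label{cor:size}
Consider a sequence of matrices with $r\le n$ and row weights in $[2,n/2]$, where $t=o(n)$ and $\ln n=o(\lambda)$.
\begin{enumerate}
\item If $\lambda=o(t)$ and $P_f\le2^{-\lambda}$, then $r\ge(1-o(1))\,8t\lambda/(\Lambda\ln2)$.
\item If $\lambda=o(t)$ and $U\le2^{-\lambda}$, then $r\ge(1-o(1))\,t\lambda(\ln2)/c_U$.
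\item If $t=\Theta(\lambda)$ and $P_f\le2^{-\lambda}$, then $r=\Omega(\lambda^2)$.
\end{enumerate}
Conversely, if $\ln t=o(\lambda)$ and $\lambda=o(t)$, double-circulant matrices attain the first bound, with $\Lambda=1$, and the second bound. For $t=\Theta(\lambda)$ they attain the order of the third.
\end{Cor}
\begin{IEEEproof}
In the first two claims we may assume $r\le18t\lambda$. Then \eqref{eq:regime} eventually holds for every $\eta$, and Theorems \ref{the:main} and \ref{the:U} apply. For the third claim we use Theorem \ref{the:main} with $\varepsilon=1$: either $r>\eta t^2$, or $4cr/t\ge\lambda\ln2-d\ln n$. The converse statements follow from Proposition \ref{prop:ach} and the remark after it.
\end{IEEEproof}

Table \ref{tab:const} collects the constants. The matrices of Proposition \ref{prop:ach} serve only to show that the bounds are tight, and we make no claim about their security as keys.

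\begin{table}[t]
\caption{Limit of $r/(t\lambda)$ for one BF iteration, under the hypotheses of Corollary \ref{cor:size} with $\lambda=o(t)$.}
\label{tab:const}
\centering
\begin{tabular}{|c|c|c|c|}\hline
Requirement & Row weights & Necessary & Sufficient\\\hline\hline
$U\le2^{-\lambda}$ (bound of \cite{Santini}) & constant or not & $17.12\ldots$ & $17.12\ldots$\\\hline
$P_f\le2^{-\lambda}$ & constant & $11.54\ldots$ & $11.54\ldots$\\\hline
$P_f\le2^{-\lambda}$ & not necessarily constant & $5.77\ldots$ & $11.54\ldots$\\\hline
\end{tabular}
\end{table}

\subsection{Comparison with previous approaches}

The first two rows of Table \ref{tab:const} differ by the factor $c/c_U=1.48\ldots$. In this regime, and for regular codes, this is all that can be gained over \cite{Santini} by changing the analysis, the matrix and the thresholds together. A larger gain requires a different decoder.

For disjoint checks of equal size on the BSC, the tightness of the Chernoff exponent is noted in \cite[Remark 1]{Ly}. It rests on Cram\'er's theorem, and hence on independence. Theorem \ref{the:vote} allows arbitrary overlaps.

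Lower bounds from low-weight codewords \cite{Baldi} have the advantage of holding for every decoder, but they are much smaller for the decoder considered here. A double-circulant code has $p$ known codewords of weight $2v$. The error covers at least half of one of them with probability at most $p(4t/n)^v$. For $v=\Theta(r/t)$, the exponent of this quantity exceeds that of Theorem \ref{the:main} by a factor of order $\ln(n/t)$.

\section{Conclusion}\label{sec:conc}

We have bounded from below the failure probability of one parallel BF iteration, without any assumption on the cycles of the Tanner graph. In the regime \eqref{eq:regime}, and up to polynomial factors in the probability, the best exponent for constant row weight is $(\ln2)^2r/(8t)$. It is reached without $4$-cycles, and it exceeds the best exponent certified by the subset sum bound by a factor $1.48\ldots$.

Two constants remain undetermined. For unequal row weights our bounds differ by a factor of at most two. For $t=\Theta(\lambda)$ we know the least number of rows only up to a constant factor.

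\section*{Appendix A}

In this appendix we prove Lemma \ref{lem:profile}.

\emph{Admissibility.} With $z_l=\ee^{2C_l}\ge\sqrt2$, we must show that $\prod_lz_l\ge1+\sum_lg(z_l)$. Consider first three entries. For $z_1\ge2$, the difference of the two sides has derivative $z_2z_3-2\ge0$ in $z_1$. So we may assume that all entries lie in $[\sqrt2,2]$. Between consecutive nodes of $g$ the difference is affine in each variable, so it suffices to check the nodes. These are $z_l=2^{1/2+k_l/4}$ with $k_l\in\{0,1,2\}$, where $g(z_l)=1/2+3k_l/4$. With $k=k_1+k_2+k_3$, the inequality becomes $2^{(6+k)/4}\ge(10+3k)/4$, and it holds in all seven cases:
\[
\begin{array}{c|ccccccc}
k&0&1&2&3&4&5&6\\\hline
2^{(6+k)/4}&2.82\ldots&3.36\ldots&4&4.756\ldots&5.65\ldots&6.72\ldots&8\\
(10+3k)/4&2.5&3.25&4&4.75&5.5&6.25&7
\end{array}
\]
Each further entry $z$ increases the product by at least $2\sqrt2(z-1)\ge g(z)$.

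\emph{Proof of \eqref{eq:area}.} Let $X_a(C)$ be the integral, and put $z=\ee^{2C}$ and $y=1/z$. The function $f(y)=\ln y\,\ln(1-y)$ is concave on $(0,1)$. Indeed,
\[
y(1-y)f''(y)=\frac{y\ln(1/y)}{1-y}+\frac{(1-y)\ln(1/(1-y))}{y}-2,
\]
and both fractions are at most $1$. By symmetry, $f\le f(1/2)=8c$. Since $X_0=-\frac12\ln(1-y)$, we get $CX_0=f(y)/4\le2c$. For $a=1$ we distinguish three ranges.

If $z\ge2$, then $X_1=-\frac14\ln(1-y)$. So $CX_1=f(y)/8\le c$, with equality at $z=2$.

On $[\sqrt2,2]$, the function $C^2/c=2(\log_2z)^2$ is convex in $z$, and its values at the nodes are $1/2$, $9/8$ and $2$. So it is at most $g(z)$. The derivative of $c/C-X_1(C)$ is then $1/\varphi_1(C)-c/C^2\le0$. This function vanishes at $z=2$, so it is nonnegative on the whole range.

For $z<\sqrt2$ we need $X_1(C^*)$. On a piece where $g(z)=\alpha z-\beta$, a primitive of $1/(2zg(z))$ is $\frac1{2\beta}\ln(g(z)/z)$. The upper and lower pieces of $[\sqrt2,2]$ have $\beta_1=2.7139\ldots$ and $\beta_2=3.4639\ldots$, respectively. Thus
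\[
X_1(C^*)=\frac{\ln2}4+\frac{\ln\frac85-\frac14\ln2}{2\beta_1}+\frac{\ln\frac52-\frac14\ln2}{2\beta_2}<0.1733+0.0547+0.1073=0.3353 .
\]
Since $\frac12\ln(1-2^{-1/2})<-0.6139$, for $y>2^{-1/2}$ we obtain
\[
X_1(C)=X_1(C^*)+\tfrac12\ln\frac{1-2^{-1/2}}{1-y}<-0.278-\tfrac12\ln(1-y).
\]
Hence $2CX_1\le F(y)$, where $F(y)=\frac12f(y)+0.278\ln y$ is concave. We have $F(0.76)=0.11953\ldots$ and $-0.002<F'(0.76)<0$. The tangent at $0.76$ shows that $F<0.12<2c$ on $(2^{-1/2},1)$. This completes the proof.

\section*{Appendix B}

In this appendix we prove Lemma \ref{lem:transfer}. We use $k$ of the errors to make the large checks unbiased. The remaining checks cover few positions, and on those the errors are nearly independent. Throughout, $\eta_1$ is small in terms of $\delta$, so that $\tau$ and $m$ are large.

Let $m_l=|A_l|$ and $\xi_l=\tau m_l/m$, so that $B=\sum_l1/\xi_l$. Choose $X=X(\delta)\ge200$ such that $1-\ee^{-\delta\xi/200}\ge\ee^{-\delta/\xi}$ for all $\xi\ge X$. A check is \emph{heavy} if $\xi_l>X$, and \emph{light} otherwise. Then
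\begin{equation}\label{eq:light}
\sum_{l\text{ light}}\xi_l\le X^2B,\qquad\sum_{l\text{ light}}\xi_l^2\le X^3B .
\end{equation}
A check \emph{splits} a pair of positions if it contains exactly one of them. A pair is \emph{bad} if it is contained in a light check, and \emph{good} otherwise.

We generate the error vector as follows. Draw a uniform matching of $\lfloor m/2\rfloor$ pairs of positions, and select $k$ of its pairs uniformly. Place one error uniformly in each selected pair, and place $\tau-k$ errors uniformly on the other $m-2k$ positions. By symmetry, the result is uniform among the vectors of weight $\tau$. Let $\mathcal E$ be the event that all selected pairs are good and every heavy check splits one of them.

\emph{Step 1: $\PP\{\mathcal E\}\ge\frac18\ee^{-\delta B}$.} By \eqref{eq:light}, the expected number of bad pairs in the matching is at most $\sum_{l\text{ light}}m_l^2/m\le X^3\eta_1m/\tau$. So there are at most $m/\tau$ of them, with probability at least $3/4$.

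A heavy check has $200m/\tau\le m_l\le m/2$. Let $h=\lceil0.49m_l\rceil$. A given set of $2h$ positions is matched within itself with probability at most $(2h/m)^h$. So the check contains at least $h$ pairs of the matching with probability at most
\[
\binom{m_l}{2h}\Big(\frac{m_l}m\Big)^h\le2^{0.15m_l}\Big(\frac{m_l}m\Big)^{0.49m_l}\le\Big(\frac{m_l}m\Big)^{m_l/3}\le m^{-2}.
\]
The last inequality holds because $u\ln(u/m)$ is convex, so that only $u=200$ and $u=m/2$ need to be checked. A heavy check containing fewer than $h$ pairs splits at least $0.02m_l-1\ge m_l/100$ pairs. Hence, with probability at least $1/2$, the matching has at most $m/\tau$ bad pairs and every heavy check splits at least $m_l/200$ good pairs.

Fix such a matching. No bad pair is selected with probability at least $1-k(m/\tau)/\lfloor m/2\rfloor\ge1/2$, and given this, the selection is a uniform $k$-subset of the good pairs. Suppose instead that each good pair is selected independently with probability $k/m$. By Harris' inequality, every heavy check then splits a selected pair with probability at least
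\[
\prod_{l\text{ heavy}}\big(1-\ee^{-\delta\xi_l/200}\big)\ge\ee^{-\delta B}.
\]
More than $k$ pairs are selected with probability at most $\ee^{-k/6}\le\frac12\ee^{-\delta B}$. Since the splitting event is increasing, it has probability at least $\frac12\ee^{-\delta B}$ for a uniform $k$-subset. This proves the claim.

\emph{Step 2: removal of the checks that meet a selected pair.} Fix a selection in $\mathcal E$, and let $I$ be the set of light checks that are disjoint from all selected pairs. Every check outside $I$ splits a selected pair. So the average of $V$ over the choices within the pairs is $V_I$. Let $\PP'$ refer to the $\tau-k$ errors on the other positions. Conditionally on the selection, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
(m+2)\PP\{V\le0\}\ge\E(1-V)_+\ge\E(1-V_I)_+\ge\PP'\{V_I\le0\}.
\end{equation}

\emph{Step 3: comparison with the BSC.} The checks in $I$ cover $u$ positions, where $\rho u\le\tau u/m\le X^2B$ by \eqref{eq:light}. Let $h_0=6X^2B+2D+1\le6X^2(B+D)$. Since $h_0\ge6\rho u$, the Chernoff bound shows that the BSC places at least $h_0$ errors on these positions with probability at most $2^{-h_0}\le\frac12\ee^{-D}$. So the patterns on these positions that have weight below $h_0$ and satisfy $V_I\le0$ have total BSC probability at least $\frac12\ee^{-D}$.

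The law $\PP'$ is that of the BSC on $m-2k$ positions, conditioned on weight $\tau-k$. Let $N=m-2k-u$. For a pattern of weight $h<h_0$, the ratio of its probability under $\PP'$ to its BSC probability is at least
\[
\PP\{\mathrm{Bin}(N,\rho)=\tau-k-h\}\ge\frac1{N+1}\exp\Big(-\frac{(h-\rho u)^2}{N\rho(1-\rho)}\Big)\ge\frac{\ee^{-2h_0^2/\tau}}{m+1}.
\]
The first inequality is the usual lower bound on a binomial term through the Kullback--Leibler divergence, which is at most the $\chi^2$ divergence. The second uses $N\rho(1-\rho)\ge\tau/2$. Finally, $2h_0^2/\tau\le72X^4\eta_1(B+D)\le\delta(B+D)$. Therefore
\[
\PP'\{V_I\le0\}\ge\frac{\ee^{-D-\delta(B+D)}}{2(m+1)}.
\]
Together with \eqref{eq:jensen} and Step 1, this proves the lemma.

\section*{Appendix C}

In this appendix we prove Theorem \ref{the:U}. The variable $T_i$ is linear and increasing in the errors, so a change of measure is enough. As before, $\delta$ is small in terms of $\varepsilon$, and $\eta$ is small in terms of $\delta$.

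For $1<\alpha\le3/2$ define
\[
\phi_\alpha(u)=u\,\frac{u^{\alpha-1}-1}{\alpha-1}-u+1,\qquad F_\alpha(x)=x^2\phi_\alpha\big(\max\{1,1/(2x)\}\big).
\]
The function $F_\alpha$ is continuous, tends to $0$ as $x\to0$, and vanishes for $x\ge1/2$. As $\alpha\downarrow1$, $\phi_\alpha$ decreases to $\phi$. By Dini's theorem we can fix $\alpha=\alpha(\delta)$ with $F_\alpha\le(1+\delta)c_U$.

Let $\rho=(1-\delta)(t-1)/(n-1)$. Give row $l$ the values
\[
\xi_l=\rho(w_l-1),\qquad\kappa_l=\frac{F_\alpha(\xi_l)+\rho/2}{\xi_l}.
\]
Separating the cases $w_l>1/\delta$ and $w_l\le1/\delta$ as in \eqref{eq:row}, we get $w_l\kappa_l\le(1+O(\delta))c_Un/t$. By averaging, there is a bit $i$ for which the sum $D$ of the $\kappa_l$ over its rows satisfies $D\le(1+O(\delta))c_Ur/t$. Let $\mathcal F$ be the event $2T_i\ge v_i$. We may assume $v_i\ge1$, since otherwise $\mathcal F$ is certain.

Let $\PP$ be the law of the BSC with crossover probability $\rho$. Under $\PP'$, let the errors be independent, with probability $\rho u_j\le1/2$ at position $j$. Here $u_j$ is the maximum of $1$ and of $1/(2\xi_l)$ over the checks of bit $i$ containing $j$. Then $\E'[2T_i]\ge v_i$. Since $2T_i$ is an integer not exceeding $2n^2$, it follows that $\PP'\{\mathcal F\}\ge1/(2n^2)$.

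Let $R=d\PP'/d\PP$ and $s_j=\rho(u_j-1)/(1-\rho)\in[0,1]$. From $(1-s)^\alpha\le1-\alpha s+(\alpha-1)s^2$ we obtain
\[
\frac{\ln\E R^\alpha}{\alpha-1}=\sum_j\frac{\ln\big(\rho u_j^\alpha+(1-\rho)(1-s_j)^\alpha\big)}{\alpha-1}\le\sum_j\big(\rho\,\phi_\alpha(u_j)+2\rho^2(u_j-1)^2\big)\le D .
\]
In the last step, each position with $u_j>1$ is charged to a check that attains the maximum defining $u_j$, and check $l$ receives at most $\kappa_l$. H\"older's inequality now gives
\[
\PP\{\mathcal F\}\ge(2n^2)^{-\alpha/(\alpha-1)}\ee^{-D}.
\]
Since $\mathcal F$ is increasing, the Chernoff bound gives $\PP_{t-1}\{\mathcal F\}\ge\PP\{\mathcal F\}-\ee^{-\delta^2(t-1)/3}$. By \eqref{eq:regime}, this is at least $\frac12\PP\{\mathcal F\}$ for small $\eta$. Lemma \ref{lem:red} completes the proof.

\end{document}
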